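# Aggregating K Correlated Annotators Can Require Order K² Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to aggregate $K$ binary votes in the correlated Dawid-Skene model of Bouyamourn and Spirling, where votes are thresholded Gaussian utilities with the same correlation matrix in both classes. We first show that, for $K\ge5$ and $I$ gold-labelled items, the minimax excess error is at least of order $\min\{1,K/\sqrt I\}$, even when the prevalence and accuracies are known. This rate is attained up to a factor $\sqrt{\log K}$. The worst-case number of items is thus about quadratic in $K$, although it is at most linear when raters are independent or their utilities are observed. We then show that, given the prevalence and accuracies, precision of order $K^{-2}$ in the pairwise agreement rates is necessary in the worst case, and sufficient. Finally, for large $K$, we construct panels of equally accurate, positively correlated raters on which the optimal rule is almost always right, yet no procedure with a small multiple of $K^2$ labelled items can guarantee an appreciable gain over majority vote. The hard panels contain pairs of nearly identical raters.

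## 1 Introduction

Researchers who label documents with several large language models (LLMs) must combine votes whose errors are correlated. Bouyamourn and Spirling [5] address this by adding a correlation matrix $R$ to the model of Dawid and Skene [6], which gives a probit latent class model [see also 15]. They estimate $R$ from pairwise agreement rates, and prove consistency as the number of items $I$ grows with the number of raters $K$ fixed.

Consistency leaves open how many items are enough. They ask for $K<I$, and recommend taking $I$ large enough to estimate $R$ precisely. In their simulations, estimating $R$ can lower accuracy when the gold subset is small. Kohli [9] likewise finds that established aggregation methods gain little over majority vote on real LLM panels, even with gold labels. One might hope that a better estimator would remove this cost.

There is a good reason to hope so. A rule can account for $K^2$ correlations while having only $K$ weights. This happens in Gaussian discriminant analysis [e.g. 2], and in the Ising model of LLM judges when both classes share their couplings [1]. In both cases, order $K$ labelled items suffice. The correlated Dawid-Skene model also shares its dependence structure across classes, and it differs from discriminant analysis only by a thresholding step.

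We show that this step raises the worst-case requirement to order $K^2$, for every procedure, and that order $K^2\log K$ suffices. We also find the order of precision required of the agreement rates. We then give an example in which almost all of the error of majority vote can be removed, but almost none of it until there are order $K^2$ items.

The closest earlier results concern different questions. Balasubramanian et al. [1] separate the optimal rule from rules that assume independence, at the population level. Turkmen et al. [14] derive the error floor for equicorrelated Gaussian votes, and our example starts from their one-factor model. Dirksen et al. [7] give minimax bounds for estimating a covariance matrix from one-bit data. We know of no earlier lower bound, superlinear in $K$, for learning to classify in this model.

Appendix A contains the proofs.

## 2 Problem Setup: aggregation as a learning problem

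### 2.1 The model

An item has a true label $c\sim\mathrm{Bernoulli}(\pi)$. Its latent utilities and votes are

$$\mathbf z\mid c\sim\mathcal N(\boldsymbol\mu_c,R),\qquad y_j=\mathbb I\{z_j>0\}.$$

Rater $j$ has sensitivity $\alpha_j=\Phi(\mu_{1,j})$ and specificity $\gamma_j=\Phi(-\mu_{0,j})$, which we call the accuracies. Following [5], the agreement rates are $S_{jk}=P(y_j=y_k=1)$. Write $\mathcal M_K$ for the set of laws of $(c,\mathbf y)$ with $\pi,\alpha_j,\gamma_j\in(0,1)$ and $R$ a positive definite correlation matrix.

A *rule* maps votes to a label, and its *error* is the probability that it mislabels a new item. The *Bayes rule* has the smallest error. A *procedure* chooses a rule, possibly at random, from $I$ independent labelled items. Its *regret* is its expected error minus the Bayes error. For $\mathcal C\subseteq\mathcal M_K$, define

$$\mathsf{Regret}_I(\mathcal C)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal C}\ \text{regret under }P .$$

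Giving every item a gold label is the most favourable form of the ground truth assumption in [5]. Lower bounds therefore also apply when only some of the $I$ items are labelled. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants.

### 2.2 When order K items suffice

We use the following standard result [4, Section 3].

**Fact 1** (Vapnik-Chervonenkis bound). *In a class of rules of VC dimension $V$, a rule with the fewest mistakes on $I$ labelled items has expected error within $C\sqrt{V/I}$ of the best in the class, for an absolute constant $C$. A finite class $\mathcal H$ has $V\le\log_2|\mathcal H|$.*

When $R$ is the identity, the Bayes rule is a weighted vote. When $R$ is arbitrary but $\mathbf z$ is observed, the Bayes rule is a halfspace in $\mathbf z$. Halfspaces have VC dimension $K+1$, so regret $\lesssim\sqrt{K/I}$ is attainable in both cases. Any larger rate must come from dependence and thresholding together.

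## 3 The Cost of an Unknown Correlation Matrix

### 3.1 The number of items

**Theorem 1** (Minimax regret). *Let $K\ge5$ and $I\ge1$.*

*(i) We have*

$$\min\Big\{1,\frac K{\sqrt I}\Big\}\ \lesssim\ \mathsf{Regret}_I(\mathcal M_K)\ \lesssim\ \min\Big\{1,K\sqrt{\frac{\log K}{I}}\Big\}.$$

*(ii) For $0<\lambda\le1/36$, let $\mathcal M_{K,\lambda}$ contain the models in which every eigenvalue of $R$ is at least $\lambda$. Then*

$$\mathsf{Regret}_I(\mathcal M_{K,\lambda})\ \gtrsim\ \min\bigg\{1,\sqrt{\frac{K\min\{K,\lambda^{-1/2}\}}{I}}\bigg\}.$$

*Both lower bounds hold with $\pi=1/2$ and with all accuracies known to the procedure.*

**Twin raters.** The lower bound uses order $K$ pairs of raters, which we call *twins*. The members of a pair disagree on a fraction of order $1/K$ of the items. The direction of a disagreement is evidence about the label. It also depends on order $K$ factors that other raters observe, through loadings specific to the pair. Using the evidence well requires those loadings.

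There are order $K^2$ loadings in total, and most of them matter, because any pair may be the next to disagree. Yet a typical item shows a bounded number of disagreements and supplies a bounded amount of information. If the utilities were observed, every pair would be informative on every item.

### 3.2 The precision of the agreement rates

The upper bounds rest on a quantitative counterpart of Lemmas 4 and 5 of [5]. Let $\mathbf a(P)$ collect the $2K+2$ probabilities $P(c)$ and $P(c,\,y_j=1)$, for $c\in\{0,1\}$ and $j\le K$.

**Lemma 1** (Stability). *For all $P,P'\in\mathcal M_K$, the total variation distance satisfies*

$$\mathrm{TV}(P,P')\le 9K^2\|\mathbf a(P)-\mathbf a(P')\|_\infty+2\sum_{j<k}|S_{jk}(P)-S_{jk}(P')| .$$

The proof uses the interpolation behind normal comparison inequalities [10, 11]. The bound does not depend on the conditioning of $R$. The next result shows that the resulting factor $K^2$ on the agreement rates cannot be reduced.

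**Theorem 2** (Precision). *Let $K\ge5$ and $\tau>0$. Suppose the analyst receives only the prevalence, the accuracies, and each $S_{jk}$ with an adversarial error of at most $\tau$. The minimax regret over $\mathcal M_K$ lies between two positive absolute multiples of $\min\{1,K^2\tau\}$.*

Agreement rates need no labels. A large unlabelled corpus can therefore replace most of the gold labels.

**Proposition 1** (Unlabelled items). *Let $K\ge5$. With $I_0$ labelled items and $I$ further unlabelled items, some procedure has regret $\lesssim\sqrt{K\log(KI_0)/I_0}+K^2/\sqrt I$ throughout $\mathcal M_K$.*

## 4 An Example with Equally Accurate Raters

The raters used to prove Theorem 1 are individually close to chance. The quadratic requirement also arises with accurate raters, where it can account for almost all of the gain over majority vote.

**Theorem 3** (No early gain over majority vote). *Fix $\alpha\in(1/2,1)$, $\beta\in(0,1-\alpha)$, $\eta>0$, and a finite set of cut-points containing zero. There are constants $c_0,C_0>0$ such that, for all large $K$, some nonempty finite family $\mathcal F\subset\mathcal M_K$ has the following properties.*

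*(i) Every model has $\pi=1/2$, $\alpha_j=\gamma_j=\alpha$ for all $j$, and positive correlations. Any two of the correlation matrices differ by at most $C_0K^{-3/2}$ in each entry.*

*(ii) In every model, majority vote has error within $\eta$ of $\beta$, and the Bayes rule has error at most $\eta$.*

*(iii) Every procedure with $I\le c_0K^2$ labelled items has expected error at least $\beta-\eta$ in some model of $\mathcal F$. This holds even if it sees, on all items, the interval between cut-points in which each utility falls.*

For instance, every rater can be right 70% of the time, majority vote about 75%, and the Bayes rule 99%, while no procedure with $c_0K^2$ items can guarantee more than 76%. The procedure may know $\mathcal F$, and hence know $R$ to within $O(K^{-1/2})$ in Frobenius norm.

**Ordinal scales.** The application in [5] uses a seven-point scale. By part (iii), no fixed finite scale recovers the linear requirement that holds for observed utilities.

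**Weighted votes.** Under the Ising model with shared couplings, a weighted vote is optimal [1]. Under the probit model with a shared correlation matrix, every weighted vote can be far from optimal.

**Corollary 1** (Small classes of rules). *In the setting of Theorem 3, there is $c_1>0$ such that the following holds for all large $K$. For every class of rules of VC dimension at most $c_1K^2$, there is a model in $\mathcal F$ under which every rule in the class has error at least $\beta-2\eta$. This includes the class of weighted votes.*

The advantage of nonlinear over linear decoding of quantized measurements is familiar in signal processing [12]. Corollary 1 gives a lower bound on how rich the class of decoders must be in this model.

## 5 Conclusion

Learning to aggregate in the correlated Dawid-Skene model takes between order $K^2$ and order $K^2\log K$ labelled items in the worst case, for a fixed small regret. No estimator can reduce this to order $K$ without further assumptions.

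We do not close the logarithmic gap. The procedures behind our upper bounds search over exponentially many candidates, and our constants are not optimized, so the results describe growth in $K$ and give no numerical advice for small panels. The hard panels contain near-duplicate raters. It remains open whether order $K$ items suffice when $R$ is well conditioned and the accuracies are bounded away from zero and one.

## A Proofs

Write $s=2c-1$, $\phi$ for the standard normal density, and $\mathrm{MI}$ for mutual information. In the constructions, variables named $g$, $u$, $n$, $e$ and $G$ are independent standard normals, independent of $s$. We leave utilities unstandardized, since rescaling a utility does not change its vote.

### A.1 Proof of Lemma 1

Let $t=\|\mathbf a(P)-\mathbf a(P')\|_\infty$. Let $P''$ have the prevalence and means of $P'$ and the correlation matrix of $P$. Within each class, couple $P$ and $P''$ through the same Gaussian noise. Vote $j$ then differs with probability $|P(y_j=1\mid c)-P'(y_j=1\mid c)|$, which is at most $2t/P(c)$. Hence

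$$\mathrm{TV}(P,P'')\le(1+4K)t .$$

The same bound for two raters gives $|S_{jk}(P)-S_{jk}(P'')|\le9t$.

Now move from $P''$ to $P'$ along the segment between their correlation matrices. Plackett's identity [11] states that the normal density satisfies $\partial\phi_K/\partial\rho_{jk}=\partial^2\phi_K/\partial z_j\partial z_k$. Integrating over an orthant gives, for a model $Q$ on the segment,

$$\frac{\partial Q(\mathbf y\mid c)}{\partial\rho_{jk}}=(2y_j-1)(2y_k-1)\,\phi_2(\mu'_{c,j},\mu'_{c,k};\rho_{jk})\,Q(\mathbf y_{-jk}\mid z_j=z_k=0,\,c).$$

It follows that $\sum_{c,\mathbf y}|\partial Q(c,\mathbf y)/\partial\rho_{jk}|=4\,\partial S_{jk}/\partial\rho_{jk}$. Each $S_{jk}$ depends on $R$ only through $\rho_{jk}$, and is monotone along the segment. Integration therefore gives

$$\mathrm{TV}(P'',P')\le2\sum_{j<k}|S_{jk}(P'')-S_{jk}(P')| .$$

The triangle inequality finishes the proof, since $1+4K+9K(K-1)\le9K^2$. □

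### A.2 The upper bounds

Under $P$, the Bayes rule of $P'$ has regret at most $2\,\mathrm{TV}(P,P')$. Given a finite list of candidate models, we use fresh labelled items to select among their Bayes rules, and apply Fact 1.

**Theorem 1(i).** We may assume $I\ge2$. We localize and then cover, in the spirit of [3]. Let $\mathbf m(P)$ collect $\mathbf a(P)$ and the agreement rates. It has at most $2K^2$ coordinates, and Lemma 1 gives

$$\mathrm{TV}(P,P')\le10K^2\|\mathbf m(P)-\mathbf m(P')\|_\infty .$$

Let $\hat{\mathbf m}$ be the sample frequencies on half of the items. Choose $\tilde P\in\mathcal M_K$ to minimize $\|\mathbf m(\tilde P)-\hat{\mathbf m}\|_\infty$ to within $I^{-1/2}$. Then

$$\|\mathbf m(\tilde P)-\mathbf m(P)\|_\infty\le U:=2\|\hat{\mathbf m}-\mathbf m(P)\|_\infty+I^{-1/2}.$$

Summing the coordinate variances gives $E[U^2]\lesssim K^2/I$.

Divide the cube with centre $\mathbf m(\tilde P)$ and half-width $B=K^3/\sqrt I$ into at most $(2K^4)^{2K^2}$ cubes of side $1/(K\sqrt I)$. The candidates are $\tilde P$ and one model from each cube that meets $\mathbf m(\mathcal M_K)$.

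If $U\le B$, some candidate is within $10K/\sqrt I$ of $P$ in total variation. Otherwise $\tilde P$ is within $10K^2U^2/B$. The expected distance to the nearest candidate is thus $\lesssim K/\sqrt I$. Selection on the remaining items adds regret $\lesssim\sqrt{K^2\log K/I}$. □

**Theorem 2.** Choose any model with the given prevalence and accuracies whose agreement rates are within $\tau$ of the reported values. The true model is one such. By Lemma 1, the chosen model's Bayes rule has regret at most $4K^2\tau$. □

**Proposition 1.** Estimate $\hat S_{jk}$ on the unlabelled items. Divide $[0,1]^{2K+2}$ into cubes of side $1/(K^2I_0)$. For each cube that meets $\mathbf a(\mathcal M_K)$, choose a model with $\mathbf a$ in that cube which minimizes $\sum_{j<k}|S_{jk}-\hat S_{jk}|$ to within $1/I_0$. By Lemma 1, the candidate from the true cube is within

$$11/I_0+4\sum_{j<k}|S_{jk}(P)-\hat S_{jk}|$$

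of $P$. This has expectation at most $11/I_0+K^2/\sqrt I$. There are at most $(K^2I_0)^{2K+2}$ candidates, and Fact 1 gives the result. □

### A.3 Twin raters

Fix $N\ge2$ and $\varepsilon=1/(2N)$. Consider two raters with utilities $u+\varepsilon\xi$ and $u-\varepsilon\xi$, where $u$ is private to the pair. Let $w$ be the first vote minus the second. Almost surely,

$$w=\operatorname{sign}(\xi)\,\mathbb I\{|u|<\varepsilon|\xi|\}.$$

When $w=0$, the common vote is determined by the sign of $u$, which is an independent fair coin. We may therefore treat $w$ as the whole observation.

When $\xi=t+n$, write $p(t)=(q(t),r(t),q(-t))$ for the probabilities of $w=1,0,-1$. The function $r$ is even. Put $\ell=q'/q$.

**Lemma 2** (Disagreement probabilities).

*(a) $|q'|,|q''|\le\varepsilon$, and so $\|p'\|_1,\|p''\|_1\le4\varepsilon$.*

*(b) $\varepsilon\lesssim q(\pm1)\lesssim\varepsilon$ and $r(1)^N\ge2/5$.*

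*(c) $\ell(-1)\ge1$ and $0<\ell(1)\le0.96$.*

*Proof.* Conditioning on $|u|=\varepsilon a$ gives

$$q(t)=2\varepsilon\int_0^\infty\Phi(t-a)\,\phi(\varepsilon a)\,da .$$

Hence $0<q'(t)\le2\varepsilon\phi(0)\Phi(t)$ and $|q''|\le4\varepsilon\phi(0)^2$, which proves (a).

For (b), restricting to $a\le1$ gives $q(\pm1)\ge2\varepsilon\Phi(-2)\phi(1/4)$. Also, $1-r(1)\le2\varepsilon\phi(0)E|1+n|\le0.6/N$.

For (c), the inequality $\phi(x)\ge\Phi(x)$ for $x\le-1$ gives $q'(-1)\ge q(-1)$. Restricting to $a\le2$ and using $\int_{-1}^1\Phi=1$ gives $q(1)\ge2\varepsilon\phi(1/2)$. Thus $\ell(1)\le e^{1/8}\Phi(1)<0.96$. □

For a signed measure $Q$ on labels $s$ and observations $o$, write $DQ(o)=Q(1,o)-Q(-1,o)$. A rule with expected $\pm1$ output $f(o)\in[-1,1]$ has regret

$$\tfrac12\sum_o\big(|DP(o)|-f(o)\,DP(o)\big).\tag{1}$$

Every summand is nonnegative.

### A.4 The lower bounds in Theorem 1

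We use a hypercube of alternatives, as in Assouad's method [13].

**Construction.** Let $2\le N\le2K/5$, $d=K-2N$, $\pi=1/2$ and $0<\kappa\le1$. The first $d$ raters have utilities $g_1,\dots,g_d$, with sign vector $x$. The others form $N$ pairs as in Appendix A.3, with

$$\xi_j=s+n_j+\kappa v_j,\qquad v_j=\langle\theta_j,\mathbf g\rangle/\sqrt d .$$

The matrix $\theta$, with rows $\theta_j$, is uniform on $\{\pm1\}^{N\times d}$. Each $v_j$ is standard normal for every $\theta$, so the accuracies do not depend on $\theta$. The observation is $(x,\mathbf w)$.

To bound the eigenvalues, let $\tilde{\mathbf z}$ be the utilities, centred within class and standardized. A twin has variance $\sigma^2=1+\varepsilon^2(1+\kappa^2)\le2$, and

$$u_j=\sigma(\tilde z_j^++\tilde z_j^-)/2,\qquad n_j=\sigma N(\tilde z_j^+-\tilde z_j^-)-\kappa v_j .$$

Since $v_j^2\le\|\mathbf g\|^2$, this gives $\|(\mathbf g,\mathbf u,\mathbf n)\|^2\le9N^2\|\tilde{\mathbf z}\|^2$. Every eigenvalue of $R$ is therefore at least $1/(9N^2)$.

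**Linearization.** For a real $N\times d$ matrix $A$, put $\|A\|^2=\sum_{j,b}A_{jb}^2/(Nd)$ and $V_j=\langle A_j,\mathbf g\rangle/\sqrt d$. Let $P_A$ be the law of $(s,x,\mathbf w)$ when $\kappa v_j$ is replaced by $V_j$. Let $L_A$ be the derivative of $P_{tA}$ at $t=0$. It is linear in $A$.

Given $(s,\mathbf g)$, the law of $\mathbf w$ under $P_{tA}$ is $\bigotimes_jp(s+tV_j)$. By Lemma 2(a), its first two derivatives in $t$ have $\ell_1$ norms at most

$$4\varepsilon\sum_j|V_j|\qquad\text{and}\qquad\Big(4\varepsilon\sum_j|V_j|\Big)^2+4\varepsilon\sum_jV_j^2 .$$

Since $E\sum_jV_j^2=N\|A\|^2$ and $4\varepsilon N=2$, we obtain

$$\|L_A\|_1\le2\|A\|,\qquad\|P_A-P_0-L_A\|_1\le3\|A\|^2.\tag{2}$$

**The gain from knowing θ.** Let $\mathcal T$ contain the observations with exactly one $w_j=1$ and exactly one $w_k=-1$. On $\mathcal T$,

$$P_0(s,x,\mathbf w)=2^{-d-1}q(1)q(-1)r(1)^{N-2}=:p_*$$

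for both values of $s$, so $DP_0=0$. Differentiation gives

$$DL_\theta(x,\mathbf w)=p_*\Big[(\ell(1)-\ell(-1))\,E|G|\,\frac{\langle\theta_j,x\rangle}{\sqrt d}+\text{terms linear in the other rows of }\theta\Big].$$

The other rows are independent of $\theta_j$ and have mean zero. Jensen's inequality, Khintchine's inequality and Lemma 2(c) give $E|DL_\theta(x,\mathbf w)|\gtrsim p_*$. The set $\mathcal T$ has $2^dN(N-1)$ elements. By Lemma 2(b), there is an absolute $c_2>0$ with

$$E\sum_{\mathcal T}|DL_\theta|\ge c_2.\tag{3}$$

**The information in the sample.** Revealing $\mathbf g$ and bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(P_{\kappa\theta}\|P_0)\le\sum_jE\,\chi^2\big(p(s+\kappa v_j)\,\|\,p(s)\big)\lesssim N\frac{(\varepsilon\kappa)^2}{\varepsilon}\lesssim\kappa^2\qquad\text{[By Lemma 2]}.$$

Let $\mathcal D$ be the training data and $\bar\theta=E[\theta\mid\mathcal D]$. Then

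$$\begin{aligned}E\|\bar\theta\|^2&\le\frac2{Nd}\sum_{j,b}\mathrm{MI}(\theta_{jb};\mathcal D)&&\text{[Pinsker's inequality]}\\&\le\frac2{Nd}\,\mathrm{MI}(\theta;\mathcal D)\ \lesssim\ \frac{I\kappa^2}{Nd}&&\text{[Independent entries]}.\end{aligned}$$

The fitted rule $f$ is a function of $\mathcal D$. By linearity and (2), for an absolute constant $C$,

$$E\sum_{\mathcal T}f\,DL_\theta=E\sum_{\mathcal T}f\,DL_{\bar\theta}\le2E\|\bar\theta\|\le C\kappa\sqrt{I/(Nd)}.\tag{4}$$

**Conclusion.** Restrict (1) to $\mathcal T$ and apply (2)–(4). The regret, averaged over $\theta$, is at least

$$\frac\kappa2\Big(c_2-C\kappa\sqrt{I/(Nd)}\Big)-3\kappa^2 .$$

Take $\kappa$ to be a small absolute multiple of $\min\{1,\sqrt{Nd/I}\}$. The bound is then $\gtrsim\kappa$. Since $d\ge K/5$, part (i) follows with $N=\lfloor2K/5\rfloor$. Part (ii) follows with $N=\min\{\lfloor2K/5\rfloor,\lfloor1/(3\sqrt\lambda)\rfloor\}$. □

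### A.5 The lower bound in Theorem 2

Take $N=\lfloor K/2\rfloor$ pairs as in Appendix A.3. Any remaining rater is an independent fair coin. Set

$$\xi_j=s+n_j+\kappa\theta_jg,$$

where $g$ is a single factor and $\theta$ is uniform on $\{\pm1\}^N$. Let $\kappa=\kappa_0\min\{1,K\sqrt\tau\}$ for a small absolute $\kappa_0\le1/2$. The prevalence, chosen below, will not depend on $\theta$.

The accuracies and the within-pair correlations do not depend on $\theta$. Correlations across pairs have absolute value at most $\varepsilon^2\kappa^2\le\min\{\tau,1/16\}$, and $\partial S_{jk}/\partial\rho_{jk}\le1$ in this range. The adversary reports the agreement rates obtained by setting these correlations to zero. The analyst's rule $f$ is then the same for every $\theta$.

Define

$$q_s^\pm(t)=\tfrac12\big(q(s+t)\pm q(s-t)\big),\qquad\bar r(t)=\tfrac12\big(r(1+t)+r(1-t)\big).$$

Consider a pattern $\mathbf w$ with $w_j=w_k=1$ and all other entries zero. Conditioning on $g$ and averaging over $\theta$ gives

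$$\begin{aligned}a_s&:=E\,P_\theta(\mathbf w\mid s)=E\big[q_s^+(\kappa g)^2\,\bar r(\kappa g)^{N-2}\big],\\ b_s&:=E\big[\theta_j\theta_kP_\theta(\mathbf w\mid s)\big]=E\big[q_s^-(\kappa g)^2\,\bar r(\kappa g)^{N-2}\big].\end{aligned}$$

By Lemma 2(a), both $|q_s^+(t)-q(s)|$ and $|q_s^-(t)-tq'(s)|$ are at most $\varepsilon t^2/2$, and $|\bar r(t)^{N-2}-r(1)^{N-2}|\le t^2/2$. With Lemma 2(b), for small $\kappa_0$ and uniformly in $N$,

$$a_s\gtrsim\varepsilon^2,\qquad b_s/a_s=\kappa^2\ell(s)^2+O(\kappa^3).$$

Choose $\pi$ so that $\pi a_1=(1-\pi)a_{-1}=:a$. Then $a\gtrsim\varepsilon^2$ and $E[DP_\theta(\mathbf w)]=0$. Moreover,

$$E|DP_\theta(\mathbf w)|\ge\big|E[\theta_j\theta_kDP_\theta(\mathbf w)]\big|=a\,\Big|\frac{b_1}{a_1}-\frac{b_{-1}}{a_{-1}}\Big|\gtrsim\varepsilon^2\kappa^2\qquad\text{[By Lemma 2(c)]}.$$

Summing (1) over the $\binom N2$ such patterns gives average regret $\gtrsim\kappa^2$. □

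### A.6 Proof of Theorem 3 and Corollary 1

We first construct the models and check their parameters (Lemma 3). We then show that the label can be recovered when the loadings are known (Lemma 4), and that a small sample does not allow this (Lemma 5).

**Construction.** Let the cut-points define $J\ge2$ intervals. Since $1/2<\alpha<1-\beta$, there are $m,\sigma>0$ with

$$m/\sqrt{1+\sigma^2}=\Phi^{-1}(\alpha),\qquad m/\sigma=\Phi^{-1}(1-\beta).$$

Take $\pi=1/2$ and $T=ms+\sigma g_0$. The best predictor of $s$ from $T$ is $\operatorname{sign}(T)$, with error $\beta$.

The constants $\delta>0$ and $L\in\mathbb N$ are chosen in Lemma 4. Put

$$M=\frac{\eta^2}{J\delta^2},\qquad N=\lfloor K/4\rfloor,\qquad d=\Big\lfloor\frac K{2L}\Big\rfloor,\qquad\varepsilon=\frac MN .$$

Let $\theta$ be uniform on $\{\pm1\}^{N\times d}$ and $\mathbf g=(g_1,\dots,g_d)$. With $\nu$ chosen in Lemma 3, define

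$$v_j=\langle\theta_j,\mathbf g\rangle/\sqrt d,\qquad\xi_j=v_j+\delta(s-\nu T+n_j).$$

| Raters | Utilities |
|---|---|
| Group $b\le d$, member $l\le L$ | $T+(g_b+e_{bl})/\sqrt2$ |
| Twin pair $j\le N$ | $T+u_j$ and $T+u_j+\varepsilon\xi_j$ |
| Remaining raters (at most $L+2$) | $T+e_k$ |

Each rater introduces a new noise variable, so $R$ is positive definite.

**Lemma 3** (Parameters and majority vote). *For large $K$, one can choose $\nu$, independent of $\theta$, so that Theorem 3(i) holds and $\nu\to\nu_0:=(1+\sigma^2)/m$ as $K\to\infty$. The error of majority vote converges to $\beta$, uniformly in $\theta$.*

*Proof.* All raters except the second twins have both accuracies equal to $\alpha$. With $a=\varepsilon\delta\nu$, a second twin has standardized mean $sF(a,\varepsilon)$, where

$$F(a,\varepsilon)=\frac{(1-a)m+\varepsilon\delta}{\sqrt{(1-a)^2\sigma^2+1+\varepsilon^2(1+\delta^2)}} .$$

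At $(0,0)$ we have $F=\Phi^{-1}(\alpha)$, $\partial_a\log F=-1/(1+\sigma^2)$ and $\partial_\varepsilon\log F=\delta/m$. The implicit function theorem gives a solution of $F=\Phi^{-1}(\alpha)$ with $a=\varepsilon\delta\nu_0+O(\varepsilon^2)$.

All within-class covariances are at least $\sigma^2-O(\varepsilon)>0$. The only terms that involve $\theta$ are $\varepsilon\theta_{jb}/\sqrt{2d}$ and $\varepsilon^2\langle\theta_j,\theta_k\rangle/d$ for $j\ne k$. Both are $O(K^{-3/2})$.

Given $T$, the groups and the first twins are independent, and each of their votes has mean $\Phi(T)$. The expected number of pairs that disagree is at most $M\,E|\xi_1|=O(1)$. The share of positive votes therefore converges in probability to $\Phi(T)$. Majority vote thus equals $\operatorname{sign}(T)$ with probability tending to one. □

**Lemma 4** (Known loadings). *One can choose $\delta$ and $L$ so that, for large $K$, the Bayes error averaged over $\theta$ is at most $2\eta$.*

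*Proof.* We give the most weight to disagreements that occur when $|v_j|$ is small. For $h_a(v)=1/(a+|v|)$, we have $E[|G|h_a(G)^2]\le E\,h_a(G)$, and $E\,h_a(G)\to\infty$ as $a\downarrow0$. For any $\zeta>0$, the choice $h=h_a/E\,h_a(G)$ with small $a$ is therefore bounded, even and Lipschitz, with

$$E\,h(G)=1,\qquad E[|G|h(G)^2]\le\zeta .$$

**A statistic that uses the factors.** Let $w_j$ be the second vote of pair $j$ minus the first. Define

$$Z=\sum_jw_jh(v_j),\qquad W=\frac Z{M\delta\phi(T)}+\nu_0T .$$

Integrating over $u_j$ alone, $w_j$ has mean

$$\Phi(T+\varepsilon\xi_j)-\Phi(T)=\varepsilon\phi(T)\xi_j+O(\varepsilon^2\xi_j^2),$$

and its second moment is the absolute value of this quantity.

Condition on $\mathcal G=(s,T,g_1,g_2,\dots)$, leaving $\theta$ random. The summands of $Z$ are then independent and identically distributed, and $v_j$ is symmetric, so $E[v_jh(v_j)\mid\mathcal G]=0$. Almost surely, $\|\mathbf g\|^2/d\to1$ and $\max_{b\le d}|g_b|/\sqrt d\to0$. By Lindeberg's theorem, the conditional law of $v_j$ converges to $\mathcal N(0,1)$. Both $h(v)$ and $|v|h(v)^2$ are bounded and continuous, so almost surely

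$$E[Z\mid\mathcal G]\to M\delta\phi(T)(s-\nu_0T),\qquad\limsup_K\operatorname{Var}(Z\mid\mathcal G)\le M\phi(T)\,\Gamma,$$

where $\Gamma=\zeta+\delta(2+\nu_0|T|)\|h\|_\infty^2$. Chebyshev's inequality, reverse Fatou and $M\delta^2=\eta^2/J$ give

$$\limsup_KP\big(|W-s|\ge\tfrac12\big)\le E\min\Big\{1,\frac{4J\,\Gamma}{\eta^2\phi(T)}\Big\}.$$

By dominated convergence, we can choose $\zeta$ and then $\delta$ so that this is less than $\eta$.

**Replacing the factors by votes.** Let $\hat T$ be $\Phi^{-1}$ of the positive share among all group members, or zero if that share is 0 or 1. Then $\hat T\to T$ in probability.

Given $(T,g_b)$, the votes of group $b$ are independent with mean $\Phi(\sqrt2T+g_b)$. Let $\hat g_b$ be $\Phi^{-1}$ of their positive share, minus $\sqrt2\hat T$, clipped to $[-B,B]$. For any $\chi>0$, the law of large numbers and dominated convergence let us choose $B$ and then $L$ so that

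$$\limsup_KE(\hat g_b-g_b)^2\le\chi^2 .$$

This expectation is the same for every $b$.

Put $\hat v_j=\langle\theta_j,\hat{\mathbf g}\rangle/\sqrt d$. Since $\theta$ is independent of $(\mathbf g,\hat{\mathbf g})$, we have $E(\hat v_j-v_j)^2=E(\hat g_1-g_1)^2$. Define $\hat Z$ and $\hat W$ using $\hat v_j$ and $\hat T$. None of $\xi_j,v_j,\hat v_j$ involves $u_j$, so

$$\begin{aligned}E|\hat Z-Z|&\le\operatorname{Lip}(h)\sum_jE\big[\varepsilon|\xi_j|\,|\hat v_j-v_j|\big]&&\text{[Integrate over }u_j]\\&\le\operatorname{Lip}(h)\,M\,(E\xi_1^2)^{1/2}\,\chi+o(1)&&\text{[Cauchy–Schwarz]}.\end{aligned}$$

Also, $E|Z|$ is bounded and $1/\phi(\hat T)\to1/\phi(T)$ in probability. For small $\chi$ and large $K$, it follows that $P(|\hat W-W|\ge1/2)\le\eta$.

For each $\theta$, $\operatorname{sign}(\hat W)$ is a function of the votes. Its error, averaged over $\theta$, is at most $2\eta$. □

**Lemma 5** (Unknown loadings). *There is $c_0>0$ such that, for large $K$, every procedure that sees the intervals and has $I\le c_0K^2$ labelled items has error at least $\beta-3\eta$, averaged over $\theta$.*

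*Proof.* Constants $C$ here may depend on all the fixed parameters, but not on $K$, $I$ or $c_0$.

Reveal $(T,\mathbf g)$ on every item, including the new one. The procedure can then simulate all raters except the twins, so we discard those raters. Let $\mathcal D$ be the enlarged training data. Let $o_j\in\{1,\dots,J\}^2$ record the two intervals of pair $j$.

On the unstandardized scale, write $t_1<\dots<t_{J-1}$ for the cut-points of a first twin. Those of a second twin are $(1+\varepsilon\omega)t_l$, where $1+\varepsilon\omega$ is the ratio of their standard deviations. By Lemma 3, $\omega$ has a finite limit $\omega_0$. The two intervals differ only if, for some $l$, $T+u_j$ lies between $t_l$ and $t_l-\varepsilon(\xi_j-\omega t_l)$.

Given $(s,T,\mathbf g,\theta)$, the $o_j$ are independent, with laws $p_{s,T}(\cdot\mid v_j)$. Let $p_T^0$ be the law obtained when the second twin copies the interval of the first. Put $X=1+E[|\xi_j|\mid s,T,v_j]$, so that $E[X^2]\le C$. Then

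$$p_{s,T}(l,l\mid v_j)\le p^0_T(l,l)\ \text{ for all }l,\qquad\|p_{s,T}(\cdot\mid v_j)-p_T^0\|_1\le C\varepsilon X.\tag{5}$$

**The sample says little about each row.** Let $Q_T$ be the mixture of $p_T^0$, with weight $1-\varepsilon$, and the uniform law on the off-diagonal cells. Apply (5), using $\log x\le x$ on the off-diagonal cells:

$$\mathrm{KL}\big(p_{s,T}(\cdot\mid v_j)\,\|\,Q_T\big)\le-\log(1-\varepsilon)+\frac{J^2}{\varepsilon}(C\varepsilon X)^2 .$$

The revealed variables are independent of $\theta$. Given them, the likelihood factorizes over pairs. The rows of $\theta$ are therefore independent given $\mathcal D$, and $\mathrm{MI}(\theta_j;\mathcal D)\le CI\varepsilon$.

Draw $\theta_j'$ from the posterior, independently of $\theta_j$ given $\mathcal D$, and put $r_j=\langle\theta_j,\theta_j'\rangle/d$. For two independent uniform sign vectors, $E\exp(d\,r_j^2/4)\le\sqrt2$. The Donsker–Varadhan inequality and data processing give

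$$\tfrac d4E[r_j^2]\le\mathrm{MI}(\theta_j;\theta'_j)+\log\sqrt2\le CI\varepsilon+1 .$$

Thus $E[r_j^2]\le C(c_0+1/K)$.

**The group factors become uninformative.** Given $\mathcal D$ and the new item's $(s,T,\mathbf g)$, its outcomes $o_j$ are independent. Their laws $\bar p_j$ are the posterior averages of $p_{s,T}(\cdot\mid v_j)$. Since $v_j$ is standard normal for every $\theta_j$, the mean of $\bar p_j$ over $\mathbf g$ is

$$p^*_{s,T}=E_G\,p_{s,T}(\cdot\mid G).$$

Gebelein's inequality [8] states that $|\operatorname{Cov}(F(v),F(v'))|\le|r|\operatorname{Var}F(v)$ for square-integrable $F$ and a standard bivariate normal pair with correlation $r$. With (5), it gives, for each cell $o$,

$$\operatorname{Var}_{\mathbf g}\bar p_j(o)\le C\varepsilon^2\,E\big[|r_j|\mid\mathcal D\big]\,E[X^2\mid s,T].$$

Total variation is subadditive over products. Hence

$$E\,\mathrm{TV}\Big(\bigotimes_j\bar p_j,\ (p^*_{s,T})^{\otimes N}\Big)\le C\varepsilon\sum_j(E|r_j|)^{1/2}\le C(c_0+1/K)^{1/4}.$$

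This is at most $\eta$ for small $c_0$ and large $K$.

**The remaining disagreements say little about the label.** Fix $T$. Under $p^*_{s,T}$, we have $\xi_j\sim\mathcal N(\delta(s-\nu T),1+\delta^2)$. Put $\psi(x)=E(x+\sqrt{1+\delta^2}\,G)_+$. The cells $(l,l+1)$ and $(l+1,l)$ have probabilities

$$\varepsilon\,\phi(t_l-T)\,\psi\big(\pm[\delta(s-\nu_0T)-\omega_0t_l]\big)+o(\varepsilon).$$

The other off-diagonal cells have probability $o(\varepsilon)$. Each diagonal probability is within $O(\varepsilon)$ of $p_T^0(l,l)>0$.

Since $\psi''\le1/2$, we have $((\psi')^2)'\le\psi'$, and so $(\psi')^2\le\psi$. The function $\sqrt\psi$ is therefore $1/2$-Lipschitz. Changing $s$ moves its argument by $2\delta$, which gives

$$\limsup_K\,N\sum_o\Big(\sqrt{p^*_{1,T}(o)}-\sqrt{p^*_{-1,T}(o)}\Big)^2\le2(J-1)\phi(0)M\delta^2\le\eta^2 .$$

The sum over $o$ is the squared Hellinger distance. It is subadditive over products and bounds the squared total variation. By reverse Fatou over $T$, replacing $(p^*_{s,T})^{\otimes N}$ by $(p^*_{1,T})^{\otimes N}$ changes the joint law by at most $2\eta$ for large $K$.

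After both replacements, everything the procedure sees is independent of the new label given $T$. Its error is then at least $\beta$. The two replacements cost at most $3\eta$. □

*Proof of Theorem 3.* Assume $\eta<1/4$, and let $\mathcal F$ contain the models with Bayes error at most $\sqrt\eta$. By Lemma 4 and Markov's inequality, the excluded values of $\theta$ have probability at most $2\sqrt\eta<1$. By Lemma 5, every procedure has error at least $\beta-3\eta-2\sqrt\eta$ in some model of $\mathcal F$. Lemma 3 supplies the remaining claims. Running the construction with a sufficiently small value in place of $\eta$ gives the theorem as stated. □

*Proof of Corollary 1.* Minimize the number of mistakes over the class on $\lfloor c_0K^2\rfloor$ labelled items. By Fact 1, for small $c_1$, this procedure is within $\eta$ of the best rule in the class under every model. By Theorem 3(iii), its expected error is at least $\beta-\eta$ in some model of $\mathcal F$. □
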